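# Non-clairvoyant Scheduling with Limited Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions allow a non-clairvoyant scheduler to beat the competitive ratio 2 of round-robin, and recent work asks how much can be gained when they are scarce. The known answers concern particular formats, such as the sizes of a random subset of the jobs. We determine the best that any format can achieve. If the scheduler receives $bn$ bits of information about $n$ jobs, the optimal competitive ratio for total completion time converges to the value $\mathcal R(b)$ of a convex rate–distortion problem about a single job. We prove that $\mathcal R(b)=2^{1-b}+e^{-\Theta(1/b)}$ as $b\to0$, and that $\mathcal R(b)=1+\frac{e}{2\pi}4^{-b}+O(8^{-b})$ as $b\to\infty$. The lower bounds cover randomized, noisy and adaptively queried predictions, and the upper bounds are attained by deterministic algorithms.

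## 1. Introduction

Minimizing the sum of completion times on one machine is a basic scheduling problem. When the job sizes are known, it is optimal to run the shortest job first. When a size is revealed only by the completion of the job, the scheduler is called *non-clairvoyant*. Round-robin is then 2-competitive, and no randomized algorithm is better for large $n$ (Motwani et al., 1994).

Learning-augmented algorithms use predictions to overcome such barriers. An accurate prediction of all the sizes (Purohit et al., 2018), or of their order (Lindermayr & Megow, 2022), brings the ratio down to 1. This is a lot of information: an order alone takes about $n\log_2 n$ bits.

Benomar & Perchet (2023; 2024) asked what remains possible on a budget. They give the scheduler the sizes of a fraction of the jobs, and bound the competitive ratio in terms of that fraction. Their bounds depend on this way of spending the budget. A predictor could instead compare jobs, classify them coarsely, answer yes/no questions, or select one algorithm from a portfolio. We therefore measure a prediction by the information it carries, and ask how much information is necessary and sufficient for a given competitive ratio.

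### 1.1. Contributions

We start from a conservation law. Every deterministic non-clairvoyant algorithm $\mathsf A$ that never idles satisfies $\int e^{-\mathsf A(x)}dx=1/n!$, where $\mathsf A(x)$ is its cost on the size vector $x$. It follows that $B$ bits of information, in any form, cannot give a ratio below $2^{1-B/n}(n+1)^{-1/n}$. In particular, $o(n)$ bits are asymptotically useless.

We then characterize the whole tradeoff. For $B=bn+o(n)$, the optimal ratio converges to the function $\mathcal R(b)$ defined in (3) below (Theorems 2.3 and 3.1). The upper bound holds on every instance, with no restriction on the range of the sizes and no additive term.

Next, we solve this variational problem in both limiting regimes (Theorems 4.1 and 4.2):

$$
\mathcal R(b)=2^{1-b}+e^{-\Theta(1/b)}\quad(b\to0),\qquad
\mathcal R(b)=1+\frac e{2\pi}\,4^{-b}+O(8^{-b})\quad(b\to\infty).
$$

Thus the bound from the conservation law is exact to all orders in $b$. At the other end, a ratio of $1+\varepsilon$ costs $\frac12\log_2\frac{e}{2\pi\varepsilon}+o(1)$ bits per job. Both $2^{1-b}$ and $1+\frac e{2\pi}4^{-b}$ are lower bounds for every $b$.

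Finally, we obtain the optimal asymptotic ratio for a linear number of adaptive yes/no queries with noisy answers (Corollary 5.1).

### 1.2. Related work

The closest work is that of Benomar & Perchet (2024). Given the exact sizes of a random fraction $w$ of the jobs, they achieve the ratio $2-w$ and prove the lower bound $2-w-(3-2\sqrt2)w(1-w)$. Their heavy-tailed instances include the tail $1/(1+a)$, which turns out to be the right hard distribution here in both limiting regimes. The same authors had shown that $o(n)$ size queries do not help (Benomar & Perchet, 2023). Other specific formats include progress bars (Benomar et al., 2025), stochastic signals (Cosson et al., 2026) and classifiers (Dugois et al., 2026). In queueing models, Mitzenmacher (2021) studies one-bit size advice and Liu et al. (2026) study sparse queries. The consistency–robustness tradeoff with full predictions is treated by Benomar & Perchet (2026) and Li et al. (2026).

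Counting the bits given to an online algorithm is the subject of advice complexity (Böckenhauer et al., 2009; Emek et al., 2011). Entropy lower bounds were developed there by Emek et al. (2011) and Mikkelsen (2016). Renault et al. (2015) study advice for makespan and related objectives, with sizes revealed on arrival. We are not aware of an earlier determination of the advice complexity of our problem.

Our coding step is the type-covering argument of rate–distortion theory (Berger, 1971). In the converse, we replace a history-dependent process by a Markov process with the same marginals, an idea of Derman & Strauch (1966). Lemma 2.1 is a relative of the memorylessness argument of Motwani et al. (1994). For standard facts of information theory we refer to Cover & Thomas (2006).

### 1.3. Problem and notations

There are $n$ jobs with unknown sizes $x\in(0,\infty)^n$. All are available at time 0, and they are processed at rates summing to at most 1. The *age* $S_i(t)$ of job $i$ is the processing it has received by time $t$. A deterministic algorithm $\mathsf A$ knows $n$ and chooses the rates as a measurable function of time and past completions. Its cost $\mathsf A(x)$ is the sum of the completion times, which equals the integral over time of the number of unfinished jobs. With $N(a)=|\{i:x_i>a\}|$, the optimal cost is

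$$
\mathsf{OPT}(x)=\int_0^\infty \frac{N(a)(N(a)+1)}2\,da. \tag{1}
$$

Entropy $H$, differential entropy $h$, binary entropy $H_2$ and mutual information $I$ use natural logarithms.

A *predictor* maps $x$, possibly at random, to a message $M$, and the scheduler then runs a deterministic algorithm $\mathsf A_M$. The scheduler's own random bits are included in $M$. The predictor has *budget* $B$ if $I(x;M)\le B\ln2$ for every distribution of $x$. This includes $B$ bits of arbitrary advice together with shared randomness. We write

$$
\mathsf R_{n,B}=\inf\ \sup_{x}\frac{\mathbb E[\mathsf A_M(x)]}{\mathsf{OPT}(x)},
$$

where the infimum is over all predictors of budget $B$ and all schedulers.

**Definition 1.1.** A *plan* is a non-decreasing, left-continuous function $T:(0,1]\to(0,\infty)$. A *scheme* is a pair $(U,T)$, where $U$ is uniform on $(0,1]$ and $T$ is a random plan, such that

$$
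\Pr(T(U)\le s)\le s\qquad\text{for all }s>0. \tag{2}
$$

Its *cost function* is $c(v)=\mathbb E[T(v)\mathbf 1_{U\le v}]$, its *ratio* is $\sup_{v\in(0,1]}2c(v)/v^2$, and its *rate* is $I(U;T)$. We define

$$
\mathcal R(b)=\inf\Big\{\sup_{v\in(0,1]}\frac{2c(v)}{v^2}\ :\ (U,T)\text{ is a scheme with }I(U;T)\le b\ln2\Big\}. \tag{3}
$$

To interpret this, let $U$ be the relative rank of a job, counted from the largest. The plan is the prediction for that job. It says that the age of the job should reach the size of rank $v$ when a fraction $T(v)$ of all jobs is unfinished. Condition (2) makes these instructions compatible with each other, and $v^2/2$ corresponds to the integrand of (1). Round-robin is the plan $T(v)=v$, with rate 0 and ratio 2. The offline optimum is the constant plan $T\equiv U$, with infinite rate and ratio 1.

## 2. Lower Bounds

Different non-clairvoyant algorithms do well on different instances. Our first result shows that none of them does well on a larger volume of instances than round-robin.

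**Lemma 2.1.** For every deterministic algorithm $\mathsf A$ and every $\beta>0$,

$$
\int_{(0,\infty)^n}e^{-\beta\mathsf A(x)}dx\le\frac1{\beta^n\,n!},
$$

with equality if $\mathsf A$ always uses the full capacity of the machine.

The corresponding integral for $\mathsf{OPT}$ is larger by a factor $2^n/(n+1)$. The prediction and the competitive ratio must together account for this factor.

**Theorem 2.2.** For all $n\ge1$ and $B\ge0$, we have $\mathsf R_{n,B}\ge 2^{1-B/n}(n+1)^{-1/n}$.

This bound says nothing for $B\ge n$. To obtain the exact one, we follow a random job through the run of an arbitrary algorithm and turn its trajectory into a scheme. A separation argument then gives one scheme that is good at all ranks.

**Theorem 2.3.** If $B=bn+o(n)$, then $\liminf_{n\to\infty}\mathsf R_{n,B}\ge\mathcal R(b)$.

The next theorem gives a family of lower bounds on $\mathcal R$, indexed by a test function. We write $\hat\varphi(s)=\int_0^\infty\varphi(a)e^{-sa}da$.

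**Theorem 2.4.** Let $\varphi:[0,\infty)\to(0,\infty)$ be continuous, non-decreasing, log-concave and bounded by a polynomial. Let $\theta>0$ and $\Pr(X>a)=1/(1+\theta a)$. Every scheme of ratio at most $R$ satisfies

$$
I(U;T)\ge2-\ln\theta-\frac R{2\theta}+\mathbb E[\ln\varphi(X)]-\int_0^1\ln\hat\varphi(s)\,ds .
$$

Log-concavity controls what the scheduler can learn by preempting, as in the classical fact that preemption is useless under increasing hazard rates. The choice $\varphi\equiv1$, $\theta=2^{-b}$ gives $\mathcal R(b)\ge2^{1-b}$, and hence $\mathcal R(0)=2$. Two other choices give the following bounds.

**Corollary 2.5.** For $0<b\le1$, we have $\mathcal R(b)\ge2^{1-b}+e^{-10/b}$.

**Corollary 2.6.** For all $b\ge0$, we have $\mathcal R(b)\ge1+\frac e{2\pi}4^{-b}$.

For example, no predictor that gives each job one of $k$ labels can have an asymptotic ratio below $1+\frac{e}{2\pi k^2}$.

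## 3. An Optimal Algorithm

We now turn a scheme into a deterministic algorithm with advice. Fix a scheme with ratio at most $R\in(1,3]$ and rate less than $b\ln2$, and fix $q<1$ close to 1. For $u>0$, let $\langle u\rangle=q^{j(u)}$ be the smallest integer power of $q$ that is at least $u$.

A few large jobs can dominate $\mathsf{OPT}$, so they need separate treatment. Let $J$ be large and $\delta=q^J$. By Lemma A.2, at an arbitrarily small cost in rate and no cost in ratio, we may assume that

$$
T\equiv\langle U\rangle\ \text{ if }U\le\delta,\qquad T>\delta\text{ everywhere if }U>\delta. \tag{4}
$$

The *label* of a plan is $L=\star$ if $T(1)\le\delta$. Otherwise it is the non-increasing vector $L=(L_0,\dots,L_{J-1})$, where

$$
L_j=\min\big(1,\langle T(q^j)\rangle\big)\in\{1,q,\dots,q^{J-1}\}.
$$

Put $C=\min(j(U),J)$.

The predictor ranks the jobs from the largest to the smallest, breaking ties arbitrarily. The job of rank $r$ has *class* $j(r/n)$. The advice has three parts:

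1. a label for every job, such that the empirical joint law of the label and the class (truncated at $J$) is that of $(L,C)$ up to rounding;
2. the exact classes of the jobs labelled $\star$;
3. for each $j<J$, the identity of the largest job of class $j$, called its *marker*.

The labels are encoded jointly, which makes a fraction of a bit per job possible. The markers let the scheduler convert ranks into ages without being sent any size.

> **Algorithm 1: Follow the Plans (FTP)**
>
> Run the markers to completion, and record their sizes $z_0\le\dots\le z_{J-1}$.
>
> **For** each phase $k=0,1,2,\dots$, and each unfinished job $i$ in turn:
> - if $i$ has label $\star$ and class $k$, run it to completion;
> - if $i$ has a label $\alpha\ne\star$ with $\alpha_j=q^k$ for some $j$, take the largest such $j$, and run $i$ until it completes or reaches age $z_j$.

**Theorem 3.1.** Let $B=bn+o(n)$. For $J$ large enough and all large $n$, FTP uses at most $B$ bits and satisfies

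$$
\mathsf{FTP}(x)\le\big(Rq^{-3}+O(1/n)\big)\,\mathsf{OPT}(x)
$$

uniformly in $x$. Consequently, for every $b\ge0$,

$$
\lim_{n\to\infty}\mathsf R_{n,B}=\mathcal R(b).
$$

## 4. Explicit Schemes

### 4.1. Few Bits per Job

**Theorem 4.1.** As $b\to0$, we have $\mathcal R(b)=2^{1-b}+e^{-\Theta(1/b)}$.

Equality in Theorem 2.4 with $\varphi\equiv1$ imposes three conditions. Given its plan, a job must complete at a hazard rate equal to the fraction of unfinished jobs. Its size must have the marginal tail $1/(1+\theta a)$. Finally, (2) must be tight. Corollary 2.5 shows that these conditions cannot hold at all ranks when $\theta<1$.

We meet them exactly outside an exponentially small fraction of the ranks. The scheme works in rounds, and serves each job once per round for a random duration. The rounds are given by a polygon whose vertices lie on the graph of $e^{-t}$ and whose sides are tangent to the graph of $e^{-\theta t}$.

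The theorem also lets us compare formats. As $n\to\infty$, the exact sizes of $wn$ random jobs give a ratio of at least $2-(4-2\sqrt2)w$ (Benomar & Perchet, 2024, Corollary 2.3). On the other hand, $\mathcal R(b)=2-(2\ln2)b+O(b^2)$. Hence, for small $w$, $0.85\,wn$ well-chosen bits are worth more than $wn$ exact sizes.

### 4.2. Many Bits per Job

**Theorem 4.2.** As $b\to\infty$, we have $\mathcal R(b)=1+\frac e{2\pi}4^{-b}+O(8^{-b})$.

Here the scheme multiplies the rank of each job by a log-normal noise and runs the jobs in the resulting order, without preemption.

## 5. Noisy Queries

Suppose that the scheduler may ask $\lfloor wn\rfloor$ arbitrary yes/no questions about $x$, adaptively and at any moment of its run. Each answer is flipped independently with a known probability $p<1/2$.

**Corollary 5.1.** As $n\to\infty$, the optimal competitive ratio in this model converges to $\mathcal R\big(w(1-H_2(p)/\ln2)\big)$. This limit is attained by asking non-adaptive questions at time 0.

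The lower bound applies in particular to pairwise comparisons and to threshold queries.

## 6. Conclusion and Future Work

We have determined the asymptotic tradeoff between information and competitive ratio in non-clairvoyant scheduling. It is given by a problem about one job, with explicit solutions at low and high rates. Any particular prediction format can be measured against it.

### 6.1. Open Questions

**Intermediate rates.** We have no closed form for $\mathcal R(b)$ at intermediate $b$. The constants in the exponent of Theorem 4.1 are also far apart.

**Restricted queries.** Our predictor encodes the whole instance jointly, and we do not bound its running time. How close to $\mathcal R$ can pairwise comparisons get?

**Weighted jobs.** Our lower bounds remain valid when jobs may have weights. Does the weighted problem require strictly more information?

## References

- Benomar, Z., Cosson, R., Lindermayr, A., and Schlöter, J. Non-clairvoyant scheduling with progress bars. arXiv:2509.19662, 2025.
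- Benomar, Z. and Perchet, V. Advice querying under budget constraint for online algorithms. *NeurIPS*, 2023.
- Benomar, Z. and Perchet, V. Non-clairvoyant scheduling with partial predictions. *ICML*, 2024. arXiv:2405.01013.
- Benomar, Z. and Perchet, V. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503, 2026.
- Berger, T. *Rate Distortion Theory*. Prentice-Hall, 1971.
- Böckenhauer, H.-J., Komm, D., Královič, R., Královič, R., and Mömke, T. On the advice complexity of online problems. *ISAAC*, 2009.
- Cosson, R., Li, J., Lindermayr, A., and Schlöter, J. Online scheduling with a stochastic signal. arXiv:2607.17784, 2026.
- Cover, T. and Thomas, J. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- Derman, C. and Strauch, R. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.
- Dugois, A., Fagnon, V., and Lucarelli, G. Robust non-clairvoyant scheduling with classification models. arXiv:2610.01343, 2026.
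- Emek, Y., Fraigniaud, P., Korman, A., and Rosén, A. Online computation with advice. *Theoret. Comput. Sci.*, 2011.
- Li, S., Christianson, N., and Li, T. Near-optimal consistency-robustness bounds for non-clairvoyant scheduling. arXiv:2610.29037, 2026.
- Lindermayr, A. and Megow, N. Permutation predictions for non-clairvoyant scheduling. *SPAA*, 2022.
- Liu, C., Lykouris, T., Shen, J., and Wierman, A. Sparse predict and demote: Optimal scheduling with minimal size advice. arXiv:2611.10293, 2026.
- Mikkelsen, J. W. Randomization can be as helpful as a glimpse of the future in online computation. *ICALP*, 2016.
- Mitzenmacher, M. Queues with small advice. *ACDA*, 2021.
- Motwani, R., Phillips, S., and Torng, E. Nonclairvoyant scheduling. *Theoret. Comput. Sci.*, 1994.
- Purohit, M., Svitkina, Z., and Kumar, R. Improving online algorithms via ML predictions. *NeurIPS*, 2018.
- Renault, M., Rosén, A., and van Stee, R. Online algorithms with advice for bin packing and scheduling problems. *Theoret. Comput. Sci.*, 2015.

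## A. Lower bounds

### A.1. Preliminary results

We use Gibbs' inequality in the following form. If $f\ge0$ and $\int f(x,m)\,dx\le1$ for all $m$, then

$$
I(X;M)\ge h(X)+\mathbb E[\ln f(X,M)]. \tag{5}
$$

For discrete $X$, the same holds with a sum and with $H(X)$.

**Lemma A.1.** A mixture of two schemes is a scheme. Its cost function is the corresponding average, and its rate is at most the average of the rates. Hence $\mathcal R$ is convex, and continuous on $(0,\infty)$.

*Proof.* Condition (2) and the cost function are linear in the conditional law of $T$ given $U$, and mutual information is convex in that law. Continuity follows from convexity and $0\le\mathcal R\le2$. ∎

The next lemma repairs a scheme that fails on the largest jobs. The notations $\langle u\rangle$ and $j(u)$ are those of Section 3.

**Lemma A.2.** Let $R\in(1,3]$, $\kappa=\frac{R-1}{R+3}$, $q\in[\frac2{R+1},1)$ and $\delta\in(0,1)$. Suppose that a scheme $(U,T)$ satisfies $c(v)\le Rv^2/2$ for all $v\ge\delta$. Then there is a scheme satisfying (4), with ratio at most $R$ and rate at most $I(U;T)+K_q\delta^\kappa$, where $K_q$ depends only on $q$.

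*Proof.* Let $D\in[\delta,1]$ be independent of $(U,T)$, with $\Pr(D\ge v)=(\delta/v)^\kappa$ for $v\in[\delta,1]$. Set $T'\equiv\langle U\rangle$ if $U\le D$, and $T'=T+D$ otherwise. Then (4) holds for $T'$. So does (2), because

$$
\Pr(T'(U)\le s\mid D)\le\min(s,D)+(s-D)_+=s.
$$

Condition on $D$. If $v\le D$, the new cost at $v$ is at most $\frac{v^2}{2q}\le\frac{R+1}2\cdot\frac{v^2}2$. This settles all $v\le\delta$. If $v>D$, then since $q\ge1/2$ the new cost is at most

$$
\frac{D^2}{2q}+c(v)+D(v-D)\le\frac{Rv^2}2+Dv.
$$

For $v>\delta$, the new cost function therefore satisfies

$$
\frac{2c'(v)}{v^2}\le R-\frac{R-1}2\Big(\frac\delta v\Big)^\kappa+\frac2v\,\mathbb E[D\mathbf 1_{D<v}]\le R.
$$

The last step uses $\mathbb E[D\mathbf 1_{D<v}]\le\frac\kappa{1-\kappa}\delta^\kappa v^{1-\kappa}$ and $\frac\kappa{1-\kappa}=\frac{R-1}4$.

Let $W=\langle U\rangle\mathbf 1_{U\le D}$. The plan $T'$ is a function of $(T,D,W)$, so $I(U;T')\le I(U;T)+H(W\mid D)$. Given $D=d$, the value $W=0$ has probability $1-d$. The other values, in decreasing order, have probabilities at most $dq^{k-1}$ for $k=0,1,\dots$. Using $-p\ln p\le\sqrt p$ and $-(1-d)\ln(1-d)\le d$, we get

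$$
H(W\mid D)\le\Big(1+\frac{q^{-1/2}}{1-\sqrt q}\Big)\mathbb E[\sqrt D].
$$

Finally, $\mathbb E[\sqrt D]\le\int_0^1\frac{(\delta/v)^\kappa}{2\sqrt v}dv=\frac{\delta^\kappa}{1-2\kappa}\le3\delta^\kappa$. ∎

### A.2. Proof of Lemma 2.1

We use induction on $n$, the case $n=0$ being trivial. Let $(S_i(t))_i$ be the trajectory that $\mathsf A$ follows as long as no job completes, and let $t_i(a)=\inf\{t:S_i(t)\ge a\}$. The first completion occurs at time $\min_it_i(x_i)$. Instances where this time is infinite contribute nothing to the integral. A tie between $i$ and $j$ forces $x_j=S_j(t_i(x_i))$, so ties form a null set.

Fix $i$ and $x_i$ with $t=t_i(x_i)<\infty$. Job $i$ is the only first job to complete exactly when $x'_j=x_j-S_j(t)>0$ for all $j\ne i$. In that case $\mathsf A(x)=nt+\mathsf A'(x')$, where $\mathsf A'$ is an algorithm for $n-1$ jobs that depends only on $(i,t)$. By induction, the integral of $e^{-\beta\mathsf A'(x')}$ is at most $1/(\beta^{n-1}(n-1)!)$. The remaining factor is

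$$
\sum_i\int_0^\infty e^{-\beta nt_i(a)}da=\int_0^\infty e^{-\beta nt}\sum_iS_i'(t)\,dt\le\frac1{\beta n}.
$$

Both inequalities are equalities if the rates always sum to 1. ∎

### A.3. Proof of Theorem 2.2

Let $g_k$ be the length of $\{a\ge0:N(a)=k\}$. On each of the $n!$ regions given by the order of the sizes, $x\mapsto(g_1,\dots,g_n)$ is a volume-preserving bijection onto $(0,\infty)^n$. Moreover, $\mathsf{OPT}=\sum_k\binom{k+1}2g_k$ by (1). Hence

$$
Z:=\int e^{-\mathsf{OPT}(x)}dx=n!\prod_{k=1}^n\frac2{k(k+1)}=\frac{2^n}{(n+1)!}.
$$

Draw $x$ with density $e^{-\mathsf{OPT}}/Z$. Each $\binom{k+1}2g_k$ is then a standard exponential variable, so $\mathbb E[\mathsf{OPT}]=n$ and $h(x)=n+\ln Z$.

A scheduler of ratio $R$ has $\mathbb E[\mathsf A_M(x)]\le Rn$. By Lemma 2.1, we may apply (5) to $f(x,m)=R^{-n}n!\,e^{-\mathsf A_m(x)/R}$. This gives

$$
B\ln2\ge n+\ln Z-n\ln R+\ln n!-n=n\ln\frac2R-\ln(n+1),
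$$

which is the claimed bound. ∎

### A.4. Proof of Theorem 2.3

For $b=0$, the result follows from Theorem 2.2. Let $b>0$ and $\varepsilon>0$, and choose $R_1$ with $\liminf_n\mathsf R_{n,B}<R_1<3$. Take $q$ close enough to 1 that $R=R_1/q^2\le3$ and $q\ge2/(R+1)$. Take $J$ large enough that Lemma A.2, with $\delta=q^J$, adds at most $\varepsilon\ln2$ to the rate. Finally, fix $n$ with $B/n\le b+\varepsilon$, and a predictor of budget $B$ and a scheduler of ratio $R_2$, such that

$$
R_3:=R_2\Big(1+\frac2{nq^J}\Big)<R_1.
$$

**Claim.** For all $g_0,\dots,g_J>0$, there is a scheme with $T\le1$, rate at most $B\ln2/n$, and

$$
\sum_{j=0}^Jg_j\,c(q^j)\le R_3\sum_{j=0}^Jg_j\,\frac{q^{2j}}2 .
$$

**A random instance.** Let $C_1,\dots,C_n\in\{0,\dots,J\}$ be i.i.d. with $\Pr(C_i\ge j)=q^j$. Put $z_j=g_0+\dots+g_j$ and $x_i=z_{C_i}$. We say that *test* $(i,j)$ occurs when job $i$ reaches age $z_j$, and that it is *positive* if $C_i=j$. List the tests chronologically, ordering simultaneous ones by job index. Each test in the list is determined by $M$ and the earlier outcomes.

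Let $K_{ij}$ be the number of jobs with no positive test listed before $(i,j)$. It is non-increasing in $j$, and $(K_{i,C_i})_i$ is a permutation of $1,\dots,n$. At least $K_{ij}$ jobs are unfinished at all times before test $(i,j)$. Therefore

$$
\mathsf A_M(x)\ge\sum_i\sum_{j\le C_i}g_jK_{ij}. \tag{6}
$$

Choose a job uniformly at random, and write $C,K_0,\dots,K_C$ for its variables. Define

$$
m_{jk}=\Pr(C\ge j,\,K_j=k),\qquad p_{jk}=\Pr(C=j\mid C\ge j,\,K_j=k),
$$

with $p_{jk}=1$ if $m_{jk}=0$. Note that $p_{Jk}=1$. For a fixed message, declare the successive tests $(i,j)$ positive with probabilities $p_{j,K_{ij}}$. This defines a probability distribution on the vectors $(C_1,\dots,C_n)$. Using it as $f$ in (5) gives

$$
\frac{B\ln2}n\ge H(C)-\sum_{j,k}m_{jk}H_2(p_{jk}). \tag{7}
$$

**The scheme.** Let $Q_j(k,\cdot)$ be the law of $K_{j+1}$ given $C>j$ and $K_j=k$, or the point mass at $k$ if this event is null. Let $K'=(K'_0,\dots,K'_J)$ be the Markov chain with these transitions, started from the law of $K_0$. It is non-increasing. Given $K'$, toss independent coins with biases $p_{j,K'_j}$, and let $C'$ be the index of the first head.

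By induction on $j$, we have $\Pr(C'\ge j,\,K'_j=k)=m_{jk}$. Indeed, both sides satisfy the recursion

$$
m_{j+1,k'}=\sum_km_{jk}(1-p_{jk})Q_j(k,k').
$$

Thus $(C',K'_{C'})$ has the law of $(C,K_C)$. The chain rule gives $H(C'\mid K')=\sum_{j,k}m_{jk}H_2(p_{jk})$, so $I(C';K')\le B\ln2/n$ by (7).

Draw $U$ uniformly among the $u\in(0,1]$ with $\min(j(u),J)=C'$, and set $T(v)=K'_{\min(j(v),J)}/n$. Then $U$ is uniform on $(0,1]$, and $T(U)$ is uniform on $\{1/n,\dots,1\}$. So $(U,T)$ is a scheme, with rate $I(C';K')$ and $c(q^j)=\sum_km_{jk}k/n$. By (6) and (1),

$$
n^2\sum_jg_jc(q^j)\le R_2\,\mathbb E[\mathsf{OPT}]=R_2\sum_jg_j\Big(nq^j+\binom n2q^{2j}\Big)\le n^2R_3\sum_jg_j\frac{q^{2j}}2 .
$$

This proves the claim.

**All ranks at once.** Let $\mathcal V$ be the set of vectors $(2c(q^j)/q^{2j})_{0\le j\le J}$ of the schemes with $T\le1$ and rate at most $B\ln2/n$. These vectors are non-negative, and $\mathcal V$ is convex by Lemma A.1. By the claim, for every strictly positive probability vector $\mu$, some element of $\mathcal V$ has $\mu$-average at most $R_3$.

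Suppose that $\mathcal V$ does not meet $(-\infty,R_1)^{J+1}$. A separating hyperplane gives a probability vector $\mu$ for which all these averages are at least $R_1$. Mixing $\mu$ with a small multiple of the uniform vector keeps them above $R_3$, which is a contradiction.

Hence one scheme satisfies $c(q^j)\le R_1q^{2j}/2$ for all $j\le J$. Since $c$ is non-decreasing, $c(v)\le c(\langle v\rangle)\le Rv^2/2$ for $v\ge q^J$. Lemma A.2 gives $\mathcal R(b+2\varepsilon)\le R_1/q^2$. We conclude by letting $q\to1$, $\varepsilon\to0$ and $R_1\to\liminf_n\mathsf R_{n,B}$. ∎

### A.5. Proof of Theorem 2.4

We first show that every non-increasing $\tau:[0,\infty)\to(0,\infty)$ satisfies

$$
\int_0^\infty f(a,\tau)\,da\le1,\qquad\text{where }\ f(a,\tau)=\frac{\varphi(a)}{\hat\varphi(\tau(a))}\,e^{-\int_0^a\tau}. \tag{8}
$$

Define

$$
Z(a,s)=\frac1{\hat\varphi(s)}\int_0^\infty\varphi(a+r)e^{-sr}dr.
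$$

Then $Z(0,s)=1$ and $\partial_aZ=sZ-\varphi(a)/\hat\varphi(s)$. Moreover, $Z(a,s)$ is the mean of $\varphi(a+r)/\varphi(r)$ under the density proportional to $\varphi(r)e^{-sr}$. By log-concavity, this ratio is non-increasing in $r$. The law of $r$ decreases stochastically as $s$ grows. Hence $Z$ is non-decreasing in $s$.

Suppose that $\tau=s_k$ on $[a_k,a_{k+1})$, where $a_k=k\varepsilon$, and put $w(a)=e^{-\int_0^a\tau}$. On this interval, $f=-\frac d{da}\big(w(a)Z(a,s_k)\big)$. Since $s_{k+1}\le s_k$,

$$
\int_{a_k}^{a_{k+1}}f\,da\le w(a_k)Z(a_k,s_k)-w(a_{k+1})Z(a_{k+1},s_{k+1}).
$$

Summing over $k$ proves (8) for such step functions. For general $\tau$, apply Fatou's lemma to $\tau(\varepsilon\lfloor a/\varepsilon\rfloor)$ as $\varepsilon\to0$.

Now take a scheme of ratio at most $R$. Put $X=(1/U-1)/\theta$ and $\tau(a)=T(1/(1+\theta a))$. Then $X$ has the stated law, $h(X)=2-\ln\theta$, and

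$$
\mathbb E\int_0^X\tau(a)\,da=\int_0^\infty c\Big(\frac1{1+\theta a}\Big)da\le\frac R{2\theta}.
$$

By (2), $\tau(X)=T(U)$ stochastically dominates a uniform variable. As $\hat\varphi$ is decreasing, $\mathbb E[\ln\hat\varphi(\tau(X))]\le\int_0^1\ln\hat\varphi$. The theorem follows from (5) and (8), since $I(U;T)=I(X;\tau)$. ∎

### A.6. Proof of Corollary 2.5

Take $\theta=2^{-b}\ge1/2$, $a_0=e^{10/b}$ and $\varphi(a)=e^{\min(a/a_0,1)}$. Using $1/\theta\ge1+b\ln2$ and $\theta^{-1}\ln\theta\ge-2\ln2$, we get

$$
\mathbb E[\ln\varphi(X)]=\frac{\ln(1+\theta a_0)}{\theta a_0}\ge\frac{\ln a_0+8\ln2}{a_0}.
$$

Next, $s\hat\varphi(s)=\mathbb E[e^\zeta]$, where $\zeta=\min(E/a_0,1)$ and $E$ is exponential with rate $s$. Since $e^\zeta\le1+\zeta+\zeta^2$,

$$
\int_0^1\ln(s\hat\varphi(s))\,ds\le\int_0^1\Big[\min\Big(1,\frac1{a_0s}\Big)+\min\Big(1,\frac2{a_0^2s^2}\Big)\Big]ds\le\frac{\ln a_0+1+2\sqrt2}{a_0}.
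$$

We have $8\ln2-1-2\sqrt2>1$ and $\int_0^1\ln s\,ds=-1$. For a scheme of rate at most $b\ln2=-\ln\theta$ and ratio $R$, Theorem 2.4 therefore gives $0\ge1-\frac R{2\theta}+\frac1{a_0}$. Hence $R\ge2\theta(1+1/a_0)\ge2^{1-b}+e^{-10/b}$. ∎

### A.7. Proof of Corollary 2.6

It suffices to show that a scheme of ratio at most $1+\varepsilon$, with $\varepsilon\in(0,1]$, has rate at least $\frac12\ln\frac e{2\pi\varepsilon}$. Take

$$
\gamma=\frac1\varepsilon,\qquad d=\frac{2\gamma}{2+\varepsilon},\qquad\theta=\frac1d,\qquad\varphi(a)=(d+a)^{\gamma-1}.
$$

As $d+X$ has the law of $d/U$, we have $\mathbb E[\ln\varphi(X)]=(\gamma-1)(1+\ln d)$. Also $\hat\varphi(s)\le e^{ds}\Gamma(\gamma)s^{-\gamma}$, so $\int_0^1\ln\hat\varphi\le d/2+\ln\Gamma(\gamma)+\gamma$. Theorem 2.4 gives

$$
I(U;T)\ge1+\big(\gamma\ln\gamma-\gamma-\ln\Gamma(\gamma)\big)-\gamma\ln(1+\varepsilon/2).
$$

By Stirling's bound, the term in parentheses is at least $\frac12\ln\frac\gamma{2\pi}-\frac\varepsilon{12}$. Moreover,

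$$
\gamma\ln(1+\varepsilon/2)\le\frac12-\frac\varepsilon8+\frac{\varepsilon^2}{24}\le\frac12-\frac\varepsilon{12}.
$$

Together, these give $I(U;T)\ge\frac12+\frac12\ln\frac1{2\pi\varepsilon}$. ∎

## B. An optimal algorithm

### B.1. Proof of Theorem 3.1

The constants in $O(\cdot)$ may depend on the scheme, $q$ and $J$, but not on $n$ or $x$.

**Length of the advice.** The number $n_j$ of jobs of truncated class $j$ is $n\Pr(C=j)+O(1)$, and does not depend on $x$. Fix non-negative integers

$$
n_{j\alpha}=n\Pr(C=j,\,L=\alpha)+O(1)
$$

with $\sum_\alpha n_{j\alpha}=n_j$, and equal to 0 when the probability is 0. Call a labelling *good* for $x$ if exactly $n_{j\alpha}$ jobs have truncated class $j$ and label $\alpha$. By (4), a good labelling gives $\star$ exactly to the jobs of rank at most $\delta n$.

Let $n'_\alpha=\sum_jn_{j\alpha}$. A uniformly random labelling with these totals is good with probability

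$$
\frac{\prod_jn_j!\ \prod_\alpha n'_\alpha!}{n!\ \prod_{j,\alpha}n_{j\alpha}!}=e^{-nI(C;L)+O(\ln n)},
$$

by Stirling's formula. There are at most $(J+1)^n$ assignments of truncated classes to jobs. By a union bound, some fixed list of $e^{nI(C;L)+O(\ln n)}$ labellings contains a good one for every $x$. The predictor sends its index.

The classes of the $\star$ jobs, minus $J$, are sent in unary. This takes at most $\sum_{j\ge J}q^jn=\delta n/(1-q)$ bits. The markers take $O(\ln n)$ bits. Since $I(C;L)\le I(U;T)$, and the original rate is less than $b\ln2$, the total is at most $B$ for $J$ and $n$ large.

**Unfinished jobs.** A job of class $j<J$ and label $\alpha$ has size at most $z_j$. It is therefore complete by the end of the phase $k$ with $q^k=\alpha_j$. For $1\le k<J$, each of the events $\{C=J\}$ and $\{C<J,\ L_C\le q^k\}$ implies $T(U)\le q^k$. By (2), at most $nq^k+O(1)$ jobs are unfinished when phase $k$ starts. This is also true for $k=0$. For $k\ge J$, only $\star$ jobs of rank at most $nq^k$ remain. In every phase $k$, at most $(1+O(1/n))nq^k$ jobs are thus unfinished.

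For a job $i$ and an age $a<x_i$, put $s_i(a)=q^k$ if $i$ is served at age $a$ during phase $k$. Put $s_i(a)=0$ for the markers. Then

$$
\mathsf{FTP}(x)\le n\sum_{j<J}z_j+(1+O(1/n))\int_0^\infty n\sum_{i:\,x_i>a}s_i(a)\,da. \tag{9}
$$

More than $\delta n$ jobs have size at least $z_{J-1}$. So $\mathsf{OPT}(x)\ge z_{J-1}\delta^2n^2/2$, and the first term of (9) is $O(\mathsf{OPT}(x)/n)$.

**Comparison with the optimum.** Fix $a$ and let $N=N(a)$. If $N\le\delta n$, the integrand in (9) is

$$
n\sum_{r\le N}\langle r/n\rangle\le\frac{N(N+1)}{2q}.
$$

Otherwise, let $j<J$ be the class of the job of rank $N$. Then $N>q^{j+1}n$ and $z_{j-1}\le a<z_j$, where $z_{-1}=0$. Every job larger than $a$ has class at least $j$. If its label is $\alpha\ne\star$, then $s_i(a)\le\alpha_j$. Hence the integrand is at most

$$
n^2\Big(\mathbb E[L_j\mathbf 1_{j\le C<J}]+\int_0^\delta\langle u\rangle\,du\Big)+O(n)
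\le\frac{n^2c(q^j)}q+O(n)
\le\big(Rq^{-3}+O(1/n)\big)\frac{N^2}2 .
$$

Integrating over $a$ and using (1) gives the bound on FTP.

Letting $q\to1$, we get $\limsup_n\mathsf R_{n,B}\le\mathcal R(b')$ for every $b'<b$. For $b>0$, Lemma A.1 and Theorem 2.3 give the limit. For $b=0$, use round-robin and Theorem 2.2. ∎

## C. Explicit schemes

### C.1. Proof of Theorem 4.1

**Lemma C.1.** Let $0<\ell\le1/400$ and $\theta=e^{-\ell}$. There is a scheme with $c(v)=\theta v^2$ for all $v\ge e^{-1/(400\ell)}$, and with rate at most $\ell+2e^{-1/(800\ell)}$.

*Proof.* We use the coordinates $y=\ln(1/v)$ and $t=\ln(1/T)$.

**The polygon.** Let $f(t)=e^{-t}$ and $g(t)=e^{-\theta t}$, so that $f<g$ on $(0,\infty)$. Start from $t_0=s_0=0$. Given $s_i$, let $\Lambda_i$ be the tangent to $g$ at $s_i$, and let $t_{i+1}>s_i$ be the largest solution of $\Lambda_i=f$. It exists because $\Lambda_i>f$ just to the right of $s_i$, and $\Lambda_i$ eventually becomes negative.

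Then choose $s_{i+1}>t_{i+1}$ so that the tangent to $g$ at $s_{i+1}$ passes through $(t_{i+1},f(t_{i+1}))$. This is possible because, as $s$ grows from $t_{i+1}$ to $\infty$, the value at $t_{i+1}$ of the tangent at $s$ decreases from $g(t_{i+1})$ to 0.

Put $P_i=[t_i,t_{i+1})$, $\Delta_i=t_{i+1}-t_i$ and $y_i=\theta s_i$. The line $\Lambda_i(t)=e^{-y_i}(1+y_i-\theta t)$ is the chord of $f$ over $P_i$. Comparing slopes shows that the mean of $e^{-t}$ over $P_i$ is $\theta e^{-y_i}$. For $y\in[y_i,y_{i+1}]$, define

$$
p(y)=\frac{e^{-y_i}-e^{-y}}{e^{-y_i}-e^{-y_{i+1}}},\qquad
\pi_y(t)=\frac{1-p(y)}{\Delta_i}\mathbf 1_{P_i}(t)+\frac{p(y)}{\Delta_{i+1}}\mathbf 1_{P_{i+1}}(t).
$$

The probability density $\pi_y$ then satisfies

$$
\int e^{-t}\pi_y(t)\,dt=\theta e^{-y}. \tag{10}
$$

The equation $\Lambda_i(t_{i+1})=\Lambda_{i+1}(t_{i+1})$ rearranges to

$$
y_i+\int_{y_i}^{y_{i+1}}(1-p(y))\,dy=\theta t_{i+1}.
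$$

The left side is the mass that $\pi_y$ puts on $P_0\cup\dots\cup P_i$, integrated over $y\ge0$. Taking differences, the integrated mass of $P_i$ is $\theta\Delta_i$. Hence

$$
\int_0^{y_{i+1}}\pi_y(t)\,dy=\theta\qquad\text{for }t\in P_i. \tag{11}
$$

**The rounds are short.** We have $t_i\to\infty$. Otherwise $t_i$ and $s_i$ would converge to some $t^*>0$, and $g(s_i)=\Lambda_i(s_i)\le f(t_i)$ would give $g(t^*)\le f(t^*)$. Let $m$ be the largest index with $t_m\le1/(200\ell)$.

Let $i\le m$ and $z=\Delta_i/2$. At the midpoint of $P_i$, the inequality $\Lambda_i\le g$ gives

$$
\ln\cosh z\le(1-\theta)(t_i+z)\le\frac1{200}+\frac z{400}.
$$

If $z\ge1/8$, the right side is at most $0.0425z$. By convexity, the left side is at least $8z\ln\cosh(1/8)>0.06z$. This is impossible, so $\Delta_i\le1/4$ for all $i\le m$. In particular,

$$
t_m\ge y_{m-1}\ge\theta t_{m-1}\ge\theta\Big(\frac1{200\ell}-\frac12\Big)\ge\frac1{400\ell}. \tag{12}
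$$

Put $\eta(y,t)=e^{y-t}/\theta$. By (10), its mean under $\pi_y$ is 1. For $i<m$, the interval $P_i\cup P_{i+1}$ has length at most $1/2$, and $y_{i+1}-y_i\le1/2$. Thus, for $y\in[y_i,y_{i+1})$ and $t\in P_i\cup P_{i+1}$,

$$
0<\eta(y,t)\le e^{1/2}<2,\qquad p'(y)\ge\frac1{e^{1/2}-1}>1. \tag{13}
$$

**The random plan.** We define a non-decreasing, right-continuous jump process $\xi(y)$. Let $\xi(0)$ be uniform on $P_0$. For $i<m$ and $y\in[y_i,y_{i+1})$, a state $t\in P_i$ jumps at rate

$$
r(y,t)=\frac{p'(y)}{1-p(y)}+1-\eta(y,t).
$$

It lands at a point $t'\in P_{i+1}$ with density proportional to

$$
\nu(y,t')=p'(y)+p(y)\big(\eta(y,t')-1\big),
$$

and stays there until $y_{i+1}$. Both $r$ and $\nu$ are positive by (13). The integral of $r$ diverges at $y_{i+1}$, so there is exactly one jump in each interval. After $y_m$, the process is constant.

Given $\xi$, let $Y\ge0$ have hazard rate $\tilde\eta(y)$, equal to $\eta(y,\xi(y))$ for $y<y_m$ and to 1 afterwards. We claim that

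$$
\Pr(Y>y,\ \xi(y)\in dt)=e^{-y}\pi_y(t)\,dt\qquad\text{for }y\le y_m. \tag{14}
$$

This holds at $y_0=0$. Assume it at $y_i$, and let $\psi(y,t)$ be the density of the left side for $y\in[y_i,y_{i+1})$. On $P_i$,

$$
\partial_y\psi=-(\eta+r)\psi=-\Big(1+\frac{p'}{1-p}\Big)\psi,
$$

so $\psi=e^{-y}(1-p)/\Delta_i$. Let $\bar\eta_i$ be the mean of $\eta(y,\cdot)$ over $P_i$, so that $(1-p)\bar\eta_i+p\bar\eta_{i+1}=1$. The total flow from $P_i$ to $P_{i+1}$ is

$$
\int_{P_i}r\psi\,dt=e^{-y}\big(p'+(1-p)(1-\bar\eta_i)\big)=e^{-y}\big(p'+p(\bar\eta_{i+1}-1)\big)=\frac{e^{-y}}{\Delta_{i+1}}\int_{P_{i+1}}\nu\,dt.
$$

On $P_{i+1}$, we therefore have $\partial_y\psi=-\eta\psi+e^{-y}\nu/\Delta_{i+1}$, with $\psi(y_i,\cdot)=0$. The solution is $\psi=e^{-y}p/\Delta_{i+1}$. Letting $y\to y_{i+1}$ completes the induction and proves (14).

**The scheme.** By (14), $Y$ is a standard exponential variable. For $y<y_m$, the pair $(Y,\xi(Y))$ has density $\eta\psi=e^{-t}\pi_y(t)/\theta$. Also, $\xi(Y)<t_m$ implies $Y<y_m$. By (11), $\xi(Y)$ thus has density $e^{-t}$ on $[0,t_m)$. Set

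$$
U=e^{-Y},\qquad T(e^{-y})=e^{-\min(\xi(y),\,t_m)}.
$$

Then $\Pr(T(U)\le s)$ equals $s$ for $s\in[e^{-t_m},1]$, and 0 for smaller $s$. So (2) holds. For $y\le y_{m-1}$ we have $\xi(y)<t_m$, and (14) and (10) give $c(e^{-y})=\theta e^{-2y}$.

It remains to bound the rate. Given $\xi$, the density of $Y$ is $\tilde\eta(y)e^{-\int_0^y\tilde\eta}$. Both $Y$ and $\int_0^Y\tilde\eta$ are standard exponential variables. Hence

$$
\begin{aligned}
I(U;T)\le I(Y;\xi)&=\mathbb E\Big[\ln\tilde\eta(Y)-\int_0^Y\tilde\eta+Y\Big]
=\mathbb E\big[(\ell+Y-\xi(Y))\mathbf 1_{Y<y_m}\big]\\
&\le\ell+1-\int_0^{t_m}te^{-t}dt=\ell+(1+t_m)e^{-t_m}\le\ell+2e^{-t_m/2}.
\end{aligned}
$$

The lemma follows from (12). ∎

#### C.1.1. Proof of the theorem

The lower bound is Corollary 2.5. For the upper bound, apply Lemma A.2 to the scheme of Lemma C.1, with $R=2e^{-\ell}$, $q=3/4$ and $\delta=e^{-1/(400\ell)}$. Here $\kappa\ge1/6$. We obtain a scheme with ratio at most $2e^{-\ell}$ and rate at most $\ell+Ke^{-1/(2400\ell)}$, for an absolute constant $K$.

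For small $b$, choose $\ell=b\ln2-Ke^{-1/(2400b)}$. Then $0<\ell\le\min(b,1/400)$, so the rate is at most $b\ln2$. Hence

$$
\mathcal R(b)\le2e^{-\ell}=2^{1-b}+O\big(e^{-1/(2400b)}\big).\qquad∎
$$

### C.2. Proof of Theorem 4.2

The lower bound is Corollary 2.6. Let $Z$ be a standard Gaussian independent of $U$, let $\sigma>0$, and put $G=e^{\sigma^2/2-\sigma Z}$. Consider the constant plan $T\equiv UG$. We have $\Pr(UG\le s)\le s\,\mathbb E[1/G]=s$, so this is a scheme. Its ratio is $\mathbb E[G]=e^{\sigma^2}$.

Let $W=\ln(1/U)+\sigma Z$. The rate is $h(W)-\frac12\ln(2\pi e\sigma^2)$. Let $m_+$ and $m_-$ be the means of the positive and negative parts of $W$. Then $m_+=1+m_-$. Since $\ln(1/U)$ is non-negative with density at most 1,

$$
m_-\le\mathbb E\int_0^\infty(-\sigma Z-y)_+\,dy=\frac{\sigma^2}4 .
$$

Compare the law of $W$ with the density $e^{-w_+/\beta_+-w_-/\beta_-}/(\beta_++\beta_-)$, where $\beta_\pm=\sqrt{m_\pm}(\sqrt{m_+}+\sqrt{m_-})$. Non-negativity of relative entropy gives

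$$
h(W)\le1+2\ln(\sqrt{m_+}+\sqrt{m_-})\le1+2\operatorname{arsinh}(\sigma/2)\le1+\sigma .
$$

The rate is therefore at most $\sigma+\frac12\ln\frac e{2\pi\sigma^2}$.

For $b\ge1$, put $\sigma_0=2^{-b}\sqrt{e/(2\pi)}$ and $\sigma=\sigma_0e^{2\sigma_0}\le2\sigma_0$. The rate is at most $\sigma+b\ln2-2\sigma_0\le b\ln2$. Hence $\mathcal R(b)\le e^{\sigma^2}=1+\sigma_0^2+O(\sigma_0^3)$. ∎

## D. Noisy queries

### D.1. Proof of Corollary 5.1

Put $b=w(1-H_2(p)/\ln2)$. Adding dummy questions if necessary, assume that exactly $\lfloor wn\rfloor$ are asked. Let $M$ consist of the scheduler's random seed and the sequence of answers. Given $x$, the seed and the earlier answers, the next question is determined, so its answer has conditional entropy $H_2(p)$. The chain rule gives

$$
I(x;M)\le wn(\ln2-H_2(p))=bn\ln2.
$$

A scheduler that reads its answers from $M$ is a deterministic algorithm $\mathsf A_M$. Theorem 2.3 gives the lower bound.

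For the upper bound, the case $w=0$ is handled by round-robin. Otherwise, let $0<b'<b$. By Shannon's coding theorem for the binary symmetric channel, there are codes mapping $\lfloor b'n\rfloor$ bits to $\lfloor wn\rfloor$ bits whose maximal probability of decoding error tends to 0. The scheduler asks for the bits of the codeword of the advice of FTP, and decodes the answers.

Following Purohit et al. (2018), it then runs FTP at rate $\lambda\in(0,1)$ and round-robin at rate $1-\lambda$. Each is simulated on its own copy of the instance. This is possible because a real job completes, and reveals its size, no later than either copy does. The cost is always at most $2\,\mathsf{OPT}(x)/(1-\lambda)$. When decoding succeeds, it is also at most $\mathsf{FTP}(x)/\lambda$. By Theorem 3.1, the expected ratio can thus be made at most $\mathcal R(b')/\lambda+o(1)$. Letting $\lambda\to1$ and $b'\to b$ concludes the proof. ∎
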